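\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}

\title{A Short Proof of the Two-Switch Theorem for Minimum-Information Estimation of Scalar Gauss-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar Gauss-Markov process that is estimated over a finite horizon through a sensor with a bounded, adjustable gain. The cost is a weighted sum of mean-square error and mutual information. Zinage, Tanaka and Ugrinovskii showed that the optimal squared gain is piecewise constant with at most two switches, and is bang-bang apart from one possible intermediate value. Their proof uses three phase portraits and eleven subcases. We give a short, self-contained proof that treats all parameter values at once. The product $q$ of state and costate satisfies $\dot q^2=W(q)$ for a convex function $W$. Hence the zeros of $\dot q$ form an interval, which leaves room for only two switches. The proof applies to every optimal control, up to null sets, for any positive initial variance. The source need not be stable.
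\end{abstract}

\section{Introduction}
In this paper, we revisit the problem of scheduling the sensor gain of a Kalman-Bucy filter when both estimation error and information are penalized. Raising the gain lowers the error but makes the sensor transmit more information. The interest of this trade-off comes from zero-delay source coding, where mutual information yields lower bounds on the bit-rate \cite{tanaka2017,cuvelier2023}.

In the literature, the discrete-time problem has been reduced to semidefinite programming \cite{tanaka2016}, and the time-invariant continuous-time problem is treated in \cite{tanaka2017}. The finite-horizon problem was posed by Zinage, Tanaka and Ugrinovskii \cite{zinage2021}. Their main result \cite[Theorem~4]{zinage2021} says that, for a stable scalar source, the optimal control takes at most three specified values and switches at most twice. To prove it, they divide the parameter range into three cases, draw a phase portrait for each, and follow explicit solutions of the canonical equations through eleven subcases. The extended version with Skoglund \cite{tanaka2024} allows a general bound on the gain and uses the same method. We know of no other proof.

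\textit{Main contributions:} We replace this case analysis by one identity. The control is decided by whether the product $q$ of state and costate lies above or below a threshold. We observe that $\dot q$ is the difference of two quantities whose sum and product depend on $q$ alone. This gives $\dot q^2=W(q)$, and $W$ turns out to be convex. The theorem follows in a few lines, with no phase portrait and no explicit solution. It is obtained for any positive gain bound, and for unstable sources as well.

Several ingredients are not new. The function $q$ and its derivative already appear in \cite{zinage2021}, where they give the direction in which the switching surface is crossed. Reducing a motion to an equation $\dot q^2=W(q)$ by conservation of energy is classical in mechanics \cite{arnold1989}. In other control problems, constancy of the Hamiltonian has been used to exclude singular arcs \cite{lazarus2025}, and closed equations have been derived for the switching function \cite{zhang2026}. What we add is the identity for this problem and the use of its convexity.

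Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:condition} proves the standard existence and optimality results for it. The new argument is in Section~\ref{sec:energy}. Section~\ref{sec:times} derives equations for the switching times, and Section~\ref{sec:conclusion} concludes.

Notation: Random variables are written in bold. Time is a subscript, which we often omit. We write $r^+=\max\{r,0\}$. Differential equations are understood almost everywhere (a.e.), with absolutely continuous solutions.

\section{Sensor Model and Problem Statement}\label{sec:problem}
On a finite interval $[t_0,t_1]$, the source and the sensor are
\[
d\bx_t=a\bx_t\,dt+d\bw_t,\qquad d\by_t=C_t\bx_t\,dt+d\bv_t .
\]
Here $a\in\mathbb{R}$, the Wiener processes $\bw,\bv$ are standard, and $\bw$, $\bv$ and $\bx_{t_0}\sim\mathcal{N}(0,x_0)$ are independent. We assume $x_0>0$. The control is the squared gain $u_t=C_t^2$.

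\subsection{Performance Criteria}
Let $x_t$ be the error variance of the Kalman-Bucy filter. The total mean-square error is $\int_{t_0}^{t_1}x_t\,dt$. By Duncan's formula \cite{duncan1970}, the mutual information between the signal $C_t\bx_t$ and the sensor output is $\frac12\int_{t_0}^{t_1}u_tx_t\,dt$. These facts only explain the cost below and play no part in the proofs.

\subsection{Problem Statement}
Fix a weight $\alpha>0$ and a bound $\gamma>0$. A control is \emph{admissible} if it is a measurable function $u:[t_0,t_1]\to[0,\gamma]$. The problem is
\begin{subequations}\label{eq:problem}
\begin{align}
\min_{u}\quad & J(u)=\int_{t_0}^{t_1}(x_t+\alpha u_tx_t)\,dt\\
\text{s.t.}\quad & \dot x=2ax-ux^2+1,\qquad x_{t_0}=x_0. \label{eq:state}
\end{align}
\end{subequations}
The setting of \cite[Theorem~4]{zinage2021} is $a<0$ and $\gamma=1$.

Writing \eqref{eq:state} as $\dot x=(2a-ux)x+1$ shows that $x$ stays positive, and then $\dot x\le 2ax+1$. So $x$ exists on all of $[t_0,t_1]$, and $x$ and $\dot x$ are bounded uniformly over admissible controls.

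\section{Optimality Condition}\label{sec:condition}
The two lemmas of this section are instances of Filippov's existence theorem and Pontryagin's minimum principle \cite{filippov1962,liberzon2011}, both of which \cite{zinage2021} invokes. For problem \eqref{eq:problem} the usual arguments are brief, so we include them.

\subsection{Existence of optimal control}
\begin{lemma}\label{lem:exist}
Problem \eqref{eq:problem} has an optimal control.
\end{lemma}
\begin{proof}
Take a minimizing sequence $u^k$ with states $x^k$. The admissible set is weakly compact in $L^2$, and the $x^k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $u^k$ therefore converges weakly to an admissible $u$, and $x^k$ converges uniformly to some $x$. The cost and the integral form of \eqref{eq:state} are affine in the control, so both pass to the limit. Thus $x$ is the state of $u$, and $J(u)=\inf J$.
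\end{proof}

\subsection{Pontryagin Minimum Principle}
The Hamiltonian of \eqref{eq:problem} is
\[
H(x,p,u)=x+p+2axp-ux(xp-\alpha).
\]
Equation \eqref{eq:state} reads $\dot x=H_p$. Given $u$ and $x$, the costate $p$ is defined by the linear equation $\dot p=-H_x$, that is,
\begin{equation}\label{eq:costate}
\dot p=2xpu-2ap-1-\alpha u,\qquad p_{t_1}=0 .
\end{equation}

\begin{lemma}\label{lem:pmp}
If $u$ is optimal, then for a.e.\ $t$ the value $u_t$ minimizes $H(x_t,p_t,\cdot)$ over $[0,\gamma]$, that is,
\begin{equation}\label{eq:switch}
u_t=\begin{cases}0&\text{if }x_tp_t<\alpha,\\ \gamma&\text{if }x_tp_t>\alpha.\end{cases}
\end{equation}
Moreover, the minimum value
\begin{equation}\label{eq:h}
h=x+p+2axp-\gamma x(xp-\alpha)^+
\end{equation}
is constant on $[t_0,t_1]$.
\end{lemma}
\begin{proof}
Put $w=\gamma-u$ where $xp>\alpha$, and $w=-u$ elsewhere. For $0\le\varepsilon\le1$ the control $u+\varepsilon w$ is admissible. Its state $x+\delta$ satisfies
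\[
\dot\delta=(2a-2ux-u\delta)\delta-\varepsilon w(x+\delta)^2,\qquad\delta_{t_0}=0,
\]
so $\delta=O(\varepsilon)$ uniformly by Gronwall's inequality. With \eqref{eq:costate},
\[
\tfrac{d}{dt}(p\delta)=-(1+\alpha u)\delta-\varepsilon wx^2p+O(\varepsilon^2).
\]
Since $p\delta$ vanishes at both endpoints,
\begin{align*}
J(u+\varepsilon w)-J(u)&=\int_{t_0}^{t_1}\!\big[(1+\alpha u)\delta+\varepsilon\alpha wx\big]dt+O(\varepsilon^2)\\
&=\varepsilon\int_{t_0}^{t_1}wx(\alpha-xp)\,dt+O(\varepsilon^2).
\end{align*}
The last integral is nonnegative by optimality, while its integrand is nonpositive by the choice of $w$. So the integrand vanishes a.e., which is \eqref{eq:switch}.

The function $h_t$ in \eqref{eq:h} is Lipschitz. For a.e.\ $t$, the nonnegative function $s\mapsto H(x_s,p_s,u_t)-h_s$ vanishes at $s=t$ and is differentiable there. Its derivative at $t$ is then zero, so $\dot h=H_x\dot x+H_p\dot p=-\dot p\dot x+\dot x\dot p=0$ a.e.
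\end{proof}

\section{Optimal Solution in the Scalar Case}\label{sec:main}
We can now state the theorem of \cite{zinage2021}, for general $a$ and $\gamma$. Let
\[
u^\star=2a/\sqrt{\alpha}+1/\alpha .
\]

\begin{theorem}\label{thm:main}
Let $a\in\mathbb{R}$, $\alpha,\gamma,x_0>0$ and $t_0<t_1$. Problem \eqref{eq:problem} has an optimal control. Every optimal control satisfies \eqref{eq:state}, \eqref{eq:costate} and \eqref{eq:switch}, and agrees a.e.\ with a piecewise constant function that has at most two discontinuities. This function takes only the values $0$ and $\gamma$, except that it may also take the value $u^\star$ when $0\le u^\star\le\gamma$.
\end{theorem}

For $a<0$ and $\gamma=1$, the condition $0\le u^\star\le\gamma$ is equivalent to $(a+\sqrt{a^2+1})^2\le\alpha\le1/(4a^2)$, which is the exceptional Case~B of \cite{zinage2021}. The qualifier ``a.e.''\ cannot be dropped, because $J$ is unaffected by changes on a null set.

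\subsection{Energy analysis}\label{sec:energy}
Fix an optimal control and put $q=xp$.

\begin{lemma}\label{lem:key}
The function $q$ is continuously differentiable, and $Z=\{t:\dot q_t=0\}$ is empty, a point or a closed interval.
\end{lemma}
\begin{proof}
Put $g=x-\gamma x(q-\alpha)^+$. Equations \eqref{eq:state} and \eqref{eq:costate} give $\dot q=p-x+ux(q-\alpha)$ a.e. Hence, by \eqref{eq:switch} and \eqref{eq:h},
\begin{equation}\label{eq:pair}
p-g=\dot q,\qquad p+g=h-2aq .
\end{equation}
As $p-g$ is continuous, $q$ is $C^1$ and \eqref{eq:pair} holds everywhere. Also $pg=q-\gamma q(q-\alpha)^+$. The identity $(p-g)^2=(p+g)^2-4pg$ now reads $\dot q^2=W(q)$, where
\begin{equation}\label{eq:W}
W(r)=(h-2ar)^2-4r+4\gamma r(r-\alpha)^+ .
\end{equation}
Each term of $W$ is convex on $\mathbb{R}$. For the last one, note that $r(r-\alpha)^+=((r-\alpha)^+)^2+\alpha(r-\alpha)^+$.

Suppose that some $t\notin Z$ lies between two points of the closed set $Z$, and let $\sigma<t<\tau$ be the nearest such points. Then $q$ is monotone on $[\sigma,\tau]$, so $q_t$ lies between $q_\sigma$ and $q_\tau$. Convexity gives
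\[
0<\dot q_t^2=W(q_t)\le\max\{W(q_\sigma),W(q_\tau)\}=0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and the optimality conditions are Lemmas~\ref{lem:exist} and~\ref{lem:pmp}. By Lemma~\ref{lem:key}, $q$ is constant on $Z$, and the rest of $[t_0,t_1]$ consists of at most two intervals, on each of which $q$ is strictly monotone. Let $S=\{t:q_t=\alpha\}$. If $S$ meets $Z$, then $S=Z$. Otherwise $S$ has at most one point in each of the two intervals.

In either event, removing at most two points from $[t_0,t_1]$ leaves at most three intervals, on each of which $q<\alpha$, $q>\alpha$ or $q\equiv\alpha$. On intervals of the first two kinds, \eqref{eq:switch} gives $u=0$ and $u=\gamma$ a.e., respectively. On an interval of the third kind, $xp=\alpha$ and $p-x=\dot q=0$, so $x\equiv\sqrt\alpha$. Then \eqref{eq:state} gives $u=u^\star$ a.e., which is possible only if $0\le u^\star\le\gamma$.
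\end{proof}

\subsection{Switching times}\label{sec:times}
The proof of the theorem is complete. We add that the same identities give equations for the switching times. Let $x^c$ be the state under the constant control $c$. Let $\bar p$ solve $\dot{\bar p}=-2a\bar p-1$ with $\bar p_{t_1}=0$, so that $\bar p_t=(e^{2a(t_1-t)}-1)/(2a)$ when $a\ne0$.

\begin{proposition}\label{prop:times}
Under the assumptions of Theorem~\ref{thm:main}, an optimal control that is not a.e.\ zero vanishes a.e.\ after some time $t''\in(t_0,t_1)$. Before $t''$ it has, a.e., one of the following forms, where $t_0\le t'<t''$.
\begin{enumerate}
\item[(i)] $u=\gamma$ on $(t_0,t'')$, and $x^\gamma_{t''}\bar p_{t''}=\alpha$.
\item[(ii)] $u=c\in\{0,\gamma\}$ on $(t_0,t')$ and $u=u^\star$ on $(t',t'')$, with $x^c_{t'}=\bar p_{t''}=\sqrt\alpha$. This requires $0\le u^\star\le\gamma$.
\item[(iii)] $u=0$ on $(t_0,t')$ and $u=\gamma$ on $(t',t'')$, with $x^0_{t'}=\bar p_{t''}=\xi$ for some $\xi\in[x_0,\sqrt\alpha)$. This requires $u^\star>\gamma$, and
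\begin{multline}\label{eq:xi}
t_1-t_0=\int_{x_0}^{\xi}\frac{dr}{2ar+1}+\int_{\xi}^{\alpha/\xi}\frac{dr}{2ar+1-\gamma r^2}\\
+\int_0^{\xi}\frac{dr}{2ar+1}.
\end{multline}
\end{enumerate}
\end{proposition}
\begin{proof}
Since $q_{t_1}=0<\alpha$ and $u$ is not a.e.\ zero, $S$ is nonempty and $t''=\max S$ lies in $(t_0,t_1)$. After $t''$ we have $u=0$ and $p=\bar p$. If $S=\{t''\}$, we get (i). If $S=[t',t'']$ with $t'<t''$, then $x=p=\sqrt\alpha$ on $S$, and we get (ii).

Otherwise $S=\{t',t''\}$ and $S$ misses $Z$, so both crossings are transversal. Hence $\dot q_{t'}>0>\dot q_{t''}$, and $u$ has the form in (iii). On $S$ we have $xp=\alpha$, $x+p=h-2a\alpha$ and $p-x=\dot q$. Thus $x$ and $p$ are the two roots of a fixed quadratic, and they trade places between $t'$ and $t''$:
\[
x_{t'}=p_{t''}=\xi<\sqrt\alpha<\alpha/\xi=x_{t''}=p_{t'}.
\]
On $[t',t'']$ the autonomous equation $\dot x=2ax+1-\gamma x^2$ carries $\xi$ to $\alpha/\xi$, so its right side is positive on $[\xi,\alpha/\xi]$. At $\sqrt\alpha$ this says $u^\star>\gamma$. At $\xi$ it gives $2a\xi+1>0$, so $x^0$ is increasing and $x_0\le\xi$. The integrals in \eqref{eq:xi} are the durations of the three arcs.
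\end{proof}

\begin{remark}
Equation \eqref{eq:xi} has a single unknown, and it takes the place of the seven simultaneous equations of Subcase~C-4 in \cite{zinage2021}. Proposition~\ref{prop:times} gives necessary conditions, so an optimal control is a candidate of least cost among those listed and the zero control. We do not claim that it is unique.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
For a scalar source on a finite horizon, we showed that the two-switch theorem of \cite{zinage2021} follows from the convexity of the function $W$ in \eqref{eq:W}. The argument does not depend on the sign of $a$ or on the size of $\alpha$. It does use the scalar structure, through the identity $(p-g)^2=(p+g)^2-4pg$. Whether a matrix version can bound the number of switches for vector sources is a question for future work.

\begin{thebibliography}{11}

\bibitem{tanaka2017}
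T.~Tanaka, M.~Skoglund, and V.~Ugrinovskii, ``Optimal sensor design and zero-delay source coding for continuous-time vector Gauss-Markov processes,'' in \emph{Proc. 56th IEEE Conference on Decision and Control}, 2017, pp. 3992--3997.

\bibitem{cuvelier2023}
T.~Cuvelier, R.~Ogden, and T.~Tanaka, ``Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes,'' arXiv:2309.06504, 2023.

\bibitem{tanaka2016}
T.~Tanaka, K.-K.~K. Kim, P.~A. Parrilo, and S.~K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~4, pp. 1896--1910, 2017.

\bibitem{zinage2021}
V.~Zinage, T.~Tanaka, and V.~Ugrinovskii, ``Optimal sensor gain control for minimum-information estimation of continuous-time Gauss-Markov processes,'' arXiv:2109.13854, 2021.

\bibitem{tanaka2024}
T.~Tanaka, V.~Zinage, V.~Ugrinovskii, and M.~Skoglund, ``Continuous-time channel gain control for minimum-information Kalman-Bucy filtering,'' \emph{IEEE Transactions on Automatic Control}, pp. 7255--7262, 2024. Our comparison is with the preprint, arXiv:2202.02880.

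\bibitem{arnold1989}
V.~I. Arnold, \emph{Mathematical Methods of Classical Mechanics}, 2nd~ed. Springer, 1989.

\bibitem{lazarus2025}
A.~Lazarus and E.~Tr\'elat, ``A meaningful optimal control problem in quantum and classical physics,'' arXiv:2507.13125, 2025.

\bibitem{zhang2026}
K.~Zhang, K.-Y. Chen, X.-H. Wang, and V.~Korepin, ``Asymptotic optimality of Grover-Radhakrishnan-Korepin algorithm,'' arXiv:2604.15886, 2026.

\bibitem{duncan1970}
T.~E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM Journal on Applied Mathematics}, vol.~19, no.~1, pp. 215--220, 1970.

\bibitem{filippov1962}
A.~F. Filippov, ``On certain questions in the theory of optimal control,'' \emph{Journal of the Society for Industrial and Applied Mathematics, Series A: Control}, vol.~1, no.~1, pp. 76--84, 1962.

\bibitem{liberzon2011}
D.~Liberzon, \emph{Calculus of Variations and Optimal Control Theory: A Concise Introduction}. Princeton University Press, 2011.

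\end{thebibliography}
\end{document}
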